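# THE WORTH OF A CROWD IN CONTRASTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive learning with multiple annotations per instance has been reported to need smaller batches than its single-label counterpart. We determine the size of this effect. With $K$ classes, batch size $B$ and $R$ annotations per instance, we ask how small the excess contrastive risk must be before the representation is guaranteed to support a classifier within $\Delta$ of the Bayes error. For balanced classes, $BR\le K$ and $\Delta\le 1/(8R)$, the answer is $BR^2\Delta^4/K$ up to logarithmic factors. In this sense, $R$ annotations are worth an $R^2$-fold larger batch. A new target distribution attains the rate by sharpening each vote histogram at the scale of its sampling noise. No target that treats the classes symmetrically does better, at any temperature. The new target is also Bayes consistent for every class posterior and every $B\ge3$. The usual construction, which normalizes an overlap between soft labels across the batch, is not: for every $R\ge2$ there are problems on which all its minimizers are constant encoders.

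## 1 INTRODUCTION

Many datasets are labeled by several people, and the people often disagree. A vote of six to four on whether a picture shows a wolf or a husky tells us something that no single label can. Since each further vote has a cost, it matters how much a learning method can gain from it.

Anonymous (2027) raise this question for contrastive learning. They observe that SimCLR (Chen et al., 2020) and SupCon (Khosla et al., 2020) both minimize a cross-entropy between a softmax over the batch and a target distribution. Their method, SDSL, takes the target proportional to the overlap between vote histograms. From a gradient analysis and experiments, they argue that a crowd can replace a large batch, particularly when classes are many, and that it can help even when a true label is available.

Their risk bound does not settle this claim. It contains an additive remainder, it makes no comparison with the Bayes error, and the number of annotations does not appear in it. Three questions remain open. Does minimizing such a loss preserve the Bayes classifier? How much batch size does an annotation replace? Which target makes the best use of the crowd?

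We answer them as follows.

- We construct a target for which the excess classification error is $O(\rho^{1/4}/\sqrt R+\rho^{1/2})$. For small batches and low temperature, $\rho$ is $K/B$ times the excess contrastive risk, up to logarithms (Theorem 1). The result concerns the loss as it is used, with one encoder, cosine similarity and a finite batch. It allows any class posterior.
- We prove a converse for every class-symmetric target and every temperature (Theorem 2). For small batches the two bounds match up to logarithms, and $B$ and $R$ enter through the product $BR^2$ (Corollary 1).
- We show that SDSL is inconsistent for every $R\ge2$, as is every target obtained by normalizing an overlap similarity (Theorem 3). On the problems we construct, one annotation per instance leads to the Bayes classifier, while $R$ annotations lead to a constant encoder.

## 2 RELATED WORK

**Learning from multiple annotations.** Peterson et al. (2019) train classifiers directly on vote histograms. Khetan et al. (2018) give conditions under which a fixed budget is best spent on one label per instance. Cheng et al. (2022) quantify the benefit of keeping individual votes in generalized linear models. Cheng & Duchi (2025) show that aggregating labels can strengthen the consistency guarantees of surrogate losses. These works do not treat contrastive losses, in which labels act only through comparisons within a batch.

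**Contrastive learning.** Saunshi et al. (2019), Bao et al. (2022) and Anonymous (2027) bound a supervised risk by the contrastive risk and a remainder. Graf et al. (2021) and Nguyen et al. (2026) describe minimizers when each instance has one class. Targets built from label similarities go back at least to Dufumier et al. (2021), and Vock et al. (2026) study when an embedding can match them exactly.

The closest results are excess-risk bounds in the tradition of Zhang (2004) and Bartlett et al. (2006). Lin & Mei (2025) bound the information lost by a SimCLR encoder, and Li et al. (2026a) bound retrieval regret. Both measure excess risk against the best *unrestricted* score function. Li et al. (2026b) show that two separate encoders can approach this benchmark.

A single encoder cannot do so in general once labels are ambiguous. The ideal scores would place an ambiguous picture at finite distance from both clear wolves and clear huskies, and those two groups infinitely far apart. We therefore measure excess risk against the best *encoder*. To our knowledge, no earlier bound of this kind depends on the number of annotations or is shown to be optimal over targets.

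We borrow several ideas. Our sharpening map is the 1.5-entmax of Peters et al. (2019) at a particular scale. Writing histogram overlap as a sum over thresholds is classical (Barla et al., 2003). Testing optimality by adding coordinates comes from low-rank semidefinite optimization (Burer & Monteiro, 2003; Journée et al., 2010). In ranking, Ravikumar et al. (2011) showed that the normalization of a target can decide consistency.

## 3 METHODOLOGY

We fix the model, define the target, and then state its guarantee. Proofs are in the appendix.

### 3.1 PRELIMINARIES

A *problem* is a distribution of an instance $X$ and a label $Y\in[K]$, where the law of $X$ has no atoms. Write $\eta_k(x)=\mathbb P(Y=k\mid X=x)$. Given $X$, each of $R$ annotators votes independently according to $\eta(X)$. The number of votes for class $k$ is $N[k]$, so the soft label is $N/R$. The case $R=1$ is equivalent to observing $Y$. A problem is *balanced* if $\mathbb P(Y=k)\le 2/K$ for all $k$.

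A batch consists of $B=m+1\ge3$ independent pairs $(X_j,N_j)$, $j=0,\dots,m$, with $X_0$ as the anchor. A *target* maps $(N_0,\dots,N_m)$ to a probability vector $\alpha=(\alpha_1,\dots,\alpha_m)$. It is *class-symmetric* if it is unchanged when the same permutation of classes is applied to all the histograms.

An *encoder* $f$ is a measurable map into the unit sphere of some $\mathbb R^d$. At temperature $\tau>0$, its scores and contrastive risk are

$$G_j=\frac{\langle f(X_0),f(X_j)\rangle}{\tau},\qquad \mathcal L(f)=\mathbb E\,\ell(G),\qquad \ell(G)=\log\sum_{j=1}^m e^{G_j}-\sum_{j=1}^m\alpha_jG_j. \tag{1}$$

The function $\ell$ is convex and nonnegative, and $\ell(0)=\log m$. We write $p_j=e^{G_j}/\sum_l e^{G_l}$.

We compare the excess contrastive risk with the excess error of the best classification head $h$:

$$\varepsilon(f)=\mathcal L(f)-\mathcal L^*,\qquad \mathcal E(f)=\inf_h\mathbb P\big(h(f(X))\ne Y\big)-\mathbb E\big[1-\max_k\eta_k(X)\big]. \tag{2}$$

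Here $\mathcal L^*$ is the infimum of $\mathcal L$ over encoders of all dimensions, at the same temperature. A target is *consistent* if, on every problem, $\varepsilon(f)\to0$ and $\tau\to0$ together imply $\mathcal E(f)\to0$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 3.2 SHARPENED CONTRASTIVE LEARNING

The target is built in two steps.

**Sharpening.** The count vector fluctuates by at most about $\sqrt R$ in Euclidean norm, however many classes there are. We keep a cap of exactly that size from the top of the histogram:

$$S[k]=\frac{(N[k]-\theta)_+^2}{R},\qquad\text{where }\theta\ge0\text{ solves }\sum_k(N[k]-\theta)_+^2=R. \tag{3}$$

A unique solution exists because $\sum_kN[k]^2\ge R$, and $S$ is a probability vector.

A vote of six to four gives $\theta=3$ and $S=(0.9,0.1)$. A class that leads by at least $\sqrt R$ votes receives all the mass. If all votes differ, then $S=N/R$. Thus $S$ follows the majority when the majority is clear, and otherwise retains the contenders.

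**Normalizing each level.** For a class $k$ and a level $t\in(0,1)$, let $U^{k,t}$ be the uniform distribution on $\{j\in[m]:S_j[k]>t\}$. If this set is empty, let it be uniform on $[m]$. The *sharpened target* is

$$\alpha=\sum_{k=1}^K\int_0^{S_0[k]}U^{k,t}\,dt. \tag{4}$$

This target is class-symmetric and can be computed by sorting. For $R=1$ it is SupCon, with a uniform target for anchors that have no positive.

For comparison, the overlap of two probability vectors is

$$1-\tfrac12\|s-s'\|_1=\sum_k\int_0^{s[k]}\mathbb 1[s'[k]>t]\,dt.$$

SDSL sums over classes and levels and then normalizes across the batch. Equation 4 performs the two operations in the opposite order.

### 3.3 FROM REPRESENTATION TO CLASSIFIER

Let $\nu_k=\mathbb P(N[k]>0)$ be the probability that class $k$ receives a vote, and set

$$\Gamma=\frac1m\sum_{k=1}^K(1+m\nu_k)^2. \tag{5}$$

**Theorem 1.** *Use the sharpened target. For every problem, every $R\ge1$, $B\ge3$ and $\tau>0$, and every encoder $f$,*

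$$\mathcal E(f)\le C\left(\frac{\rho^{1/4}}{\sqrt R}+\rho^{1/2}\right),\qquad \rho=\Gamma\,\log^2(16R)\,\big(\varepsilon(f)+\tau\log m\big). \tag{6}$$

*In particular, the sharpened target is consistent.*

Since $\nu_k\le\min\{1,R\,\mathbb P(Y=k)\}$, we have

$$\Gamma\le\begin{cases}9K/m&\text{for balanced problems with }BR\le K,\\ 2K/m&\text{for all problems with }B^2R\le K,\\ B^2K/m&\text{always.}\end{cases} \tag{7}$$

The head that attains the bound is explicit. Put

$$\varphi(t)=\Big(\sqrt t-\frac1{4\sqrt R}\Big)_+. \tag{8}$$

The head regresses the observable vector $(\varphi(S[k]))_k$ on $f(X)$ and predicts the largest coordinate of the regression function.

The proof has two parts. Appendix A.1 shows that a small gap $\Delta$ between the top class and another class produces a gap of order $\sqrt R\,\Delta$ in the mean of this vector. Appendix A.2 shows that if the encoder misses part of that mean, then appending the missing part lowers the contrastive risk.

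## 4 OPTIMALITY

We first compare the sharpened target with all class-symmetric targets, and then examine those in current use.

### 4.1 BATCH SIZE DEPENDENCE

**Theorem 2.** *Let $K\ge4$, $B\ge3$, $R\ge1$ and $0<\Delta\le1/(8\sqrt R)$. There is a balanced problem with the following property. For every class-symmetric target and every $\tau>0$, some encoder $f$ satisfies*

$$\mathcal E(f)=\Delta\qquad\text{and}\qquad\varepsilon(f)\le C\,\frac{BR^2\Delta^4}{K}\,\log\frac B\Delta. \tag{9}$$

To combine the two theorems, fix a family of problems and define

$$\psi(\Delta)=\sup_{\text{target},\,\tau}\ \inf_{\text{problem}}\ \inf\{\varepsilon(f):\mathcal E(f)\ge\Delta\},$$

where the supremum is over class-symmetric targets. This is the largest excess risk that any such method can tolerate while still guaranteeing excess error below $\Delta$.

**Corollary 1.** *Let $K\ge4$ and $0<\Delta\le1/(8R)$. Consider either the balanced problems with $BR\le K$, or all problems with $B^2R\le K$. Then*

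$$\frac{c}{\log^2(16R)}\cdot\frac{BR^2\Delta^4}{K}\ \le\ \psi(\Delta)\ \le\ C\log\frac B\Delta\cdot\frac{BR^2\Delta^4}{K}. \tag{10}$$

*For all problems, with no relation assumed between $B$, $R$ and $K$, the same holds with the left side divided by $B^2$.*

*Proof.* The right inequality is Theorem 2. For the left, suppose $\mathcal E(f)\ge\Delta$. Theorem 1 gives $\rho\ge c\min\{R^2\Delta^4,\Delta^2\}=cR^2\Delta^4$. By equation 7, this is a lower bound of the required order on $\varepsilon(f)+\tau\log m$. Choose $\tau$ so that $\tau\log m$ is at most half of that bound. □

In the regime of equation 10, a method given one true label per instance needs a batch of order at least $BR^2$, up to logarithms, to match the guarantee that the sharpened target obtains with batch size $B$. This confirms the conjecture of Anonymous (2027) that a crowd can help even when true labels are available. If the number $BR$ of annotations per batch is held fixed, the guarantee favors fewer instances with more votes each.

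### 4.2 NORMALIZED SIMILARITIES

Fix $R$. An *overlap similarity* is a function $\kappa(N,N')$ of two histograms with the following properties. It is unchanged by renaming classes or adding unused ones. It is positive when the histograms share a class and zero otherwise. Its *normalized target* is

$$\alpha_j=\frac{\kappa(N_0,N_j)}{\sum_{l=1}^m\kappa(N_0,N_l)}, \tag{11}$$

taken to be uniform when the denominator vanishes.

SDSL uses $\kappa(N,N')=1-\|N-N'\|_1/(2R)$. The inner product, the cosine and the Jaccard index are other examples. For $R=1$, all these targets coincide with equation 4 and are consistent by Theorem 1. This fails as soon as there is a second annotation.

**Theorem 3.** *For every $R\ge2$ there is $c_R>0$ such that the following holds for every overlap similarity and all sufficiently large $B$. There is a problem on which, at every temperature and in every dimension, the minimizers of $\mathcal L$ under the normalized target are exactly the almost surely constant encoders. These encoders have $\mathcal E(f)\ge c_R$. For $R\ge3$, the number of classes can be chosen independently of $B$.*

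The cause is the shared denominator. Among the classes named for an anchor, the one most common in the population dominates the target. A class can be more typical of one kind of instance and yet be the dominant class more often for the other kind. It then pulls anchors toward the wrong kind. Equation 4 avoids this because the weight it gives to a class does not depend on how common the anchor's other classes are.

**Limitations.** The results concern population risks. They do not bound the number of samples or gradient steps needed to reach a given $\varepsilon(f)$. Theorem 1 uses a low temperature, a nonlinear head and a benchmark of unrestricted dimension, and it assumes independent votes drawn from the posterior. Its dependence on $B$ is shown to be optimal only for small batches, and we do not claim that the term $\rho^{1/2}$ is optimal. The problems in Theorem 3 have many classes of very unequal frequency, and $c_R$ is small. They do not contradict the reported performance of SDSL on benchmarks.

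## 5 CONCLUSION

When batches are small relative to the number of classes, the best guarantee for contrastive learning from crowds depends on $BR^2$, up to logarithms. Sharpening the votes and normalizing each level separately attains this guarantee. Normalizing an overlap similarity can instead remove all information from the representation. The optimal rate for large batches and the effect of annotators of unequal skill remain open.

## AI USE STATEMENT

An AI system produced the results and the text of this paper.

## A APPENDIX

### A.1 SHARPENED LABELS AMPLIFY SMALL GAPS

**Proposition 1.** *Let $N$ be multinomial with parameters $R$ and $\eta$. Let $a$ maximize $\eta_k$, let $b$ be any class, and put $\Delta=\eta_a-\eta_b$. Then*

$$\mathbb E\big[\varphi(S[a])-\varphi(S[b])\big]\ge c\min\{\sqrt R\,\Delta,\sqrt\Delta\}.$$

The constant does not depend on $K$, or on how many classes are nearly tied with $a$.

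*Proof.* Assume $\Delta>0$, and write $D=\varphi(S[a])-\varphi(S[b])$ and $\lambda=R\eta_a$. Note that

$$\varphi(S[k])=\big(N[k]-\theta-\tfrac14\big)_+/\sqrt R.$$

**Step 1: reflection.** Exchanging $N[a]$ and $N[b]$ changes the sign of $D$, and $D\ge0$ when $N[a]\ge N[b]$. Pairing each histogram with its exchanged version gives

$$\mathbb ED=\mathbb E\big[\,|D|\tanh\big(\beta\,|N[a]-N[b]|\big)\big],\qquad \beta=\frac12\log\frac{\eta_a}{\eta_b}\ge\frac{\Delta}{2\eta_a}. \tag{12}$$

If $\eta_b=0$, read the hyperbolic tangent as $1$. The integrand is nonnegative, so it suffices to bound it on a single event.

**Step 2: a good event.** Write $n=N[a]$, $x=\sqrt n/2$ and $W=\sum_{k\ne a}(N[k]-n+x)_+^2$. Call $N$ *good* if

$$n\ge\tfrac34\max\{1,\lambda\},\qquad W\le\tfrac34R,\qquad N[b]\le n-x.$$

For good $N$ we have $x^2+W\le R$, and hence $\theta\le n-x$. Since $x\ge1/2$,

$$\sqrt R\,D\ge\min\{n-N[b],\ n-\theta-\tfrac14\}\ge x/2. \tag{13}$$

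We claim that $\mathbb P(\text{good})\ge c\min\{1,\lambda\}$.

If $\eta_a>0.9$, Markov's inequality gives $\mathbb P(n\ge3R/4)\ge0.6$. On this event every other count is at most $R/4\le n-x$, so $N$ is good.

If $\eta_a\le0.9$, consider the event $\mathcal A=\{n\ge\min(R,\lambda+8\sqrt\lambda)\}$. It has probability at least $c\min\{1,\lambda\}$, by three cases.

- For $\lambda\le1/81$, the event is $\{n\ge1\}$, which has probability at least $\lambda/2$.
- For $\lambda$ above a sufficiently large universal constant, the Berry–Esseen theorem applies, since $\operatorname{Var}n\ge\lambda/10$.
- In between, $j=\min\{R,\lceil\lambda+8\sqrt\lambda\rceil\}$ is bounded. Take $j$ disjoint blocks of $\lfloor R/j\rfloor\ge R/(2j)$ votes. They all contain a vote for $a$ with probability at least $(1-e^{-\lambda/(2j)})^j\ge c$.

Now condition on a value of $n$ in $\mathcal A$. If $n=R$, then $N$ is good. Otherwise $d=n-\lambda\ge8\sqrt\lambda$ and $n\ge1$, which together give $d\ge63/64$. Also $\sqrt n\le\sqrt\lambda+d\le9d/8$, so

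$$y:=n-x-\lambda\ge7d/16.$$

Conditionally, each other count is binomial with mean $\lambda_k\le R\eta_k\le\lambda$ and fourth central moment at most $\lambda_k+3\lambda_k^2$. The inequality $(v-y)_+\le v^2/(4y)$ therefore gives $\mathbb E[W\mid n]\le R(1+3\lambda)/(16y^2)$. By the inequalities of Markov and Chebyshev,

$$\mathbb P(\text{not good}\mid n)\le\frac{1+3\lambda}{12y^2}+\frac{\lambda}{y^2}\le\frac{(64/63)^2+15/64}{12\,(7/16)^2}<\frac23.$$

This proves the claim.

**Step 3: conclusion.** Let $\sigma=\sqrt{\max\{1,\lambda\}}$. On the good event, $N[a]-N[b]\ge x\ge\sigma/4$. Equations 12 and 13 give

$$\mathbb ED\ge c\min\{1,\lambda\}\,\frac{\sigma}{\sqrt R}\,\min\Big\{1,\frac{\sigma\Delta}{\eta_a}\Big\}.$$

For $\lambda\le1$ the right side equals $c\sqrt R\,\Delta$. For $\lambda\ge1$ it equals $c\min\{\sqrt{\eta_a},\sqrt R\,\Delta\}$, and $\eta_a\ge\Delta$. □

### A.2 PROOFS

We need two lemmas for Theorem 1. The first holds for every target.

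**Lemma 1.** *Let $g$ be a vector-valued function with $\|g\|\le1$ and $\mathbb E[g(X)\mid f(X)]=0$. Put $H_j=\langle g(X_0),g(X_j)\rangle$. For $0<u\le1$,*

$$u\,\mathbb E\sum_j\alpha_jH_j-u^2m\,\mathbb EH_1^2\le\varepsilon(f)+\tau\log m.$$

*Proof.* Since $X$ has no atoms, the instance space can be divided into $n$ cells of equal probability. Let $e(x)\in\mathbb R^n$ be the indicator vector of the cell containing $x$. Then

$$\frac{1}{\sqrt{1+u\tau}}\Big(f,\ \sqrt{u\tau}\,g,\ \sqrt{u\tau(1-\|g\|^2)}\,e\Big)$$

is an encoder. Its scores are bounded by $1/\tau$, and they equal $(G+uH)/(1+u\tau)$ outside an event of probability at most $m/n$. Let $n\to\infty$. Using $\mathcal L^*\ge0$, convexity and $\ell(0)=\log m$, we obtain

$$\mathcal L^*\le(1+u\tau)\,\mathbb E\,\ell\Big(\frac{G+uH}{1+u\tau}\Big)\le\mathbb E\,\ell(G+uH)+u\tau\log m.$$

Since $e^v\le1+v+v^2$ for $|v|\le1$, and $p_j\le1$,

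$$\ell(G+uH)-\ell(G)=\log\sum_jp_je^{uH_j}-u\sum_j\alpha_jH_j\le u\sum_j(p_j-\alpha_j)H_j+u^2\sum_jH_j^2.$$

Finally, $p_j$ depends on $X_j$ only through $f(X_j)$, and $X_j$ is independent of the other instances. Hence $\mathbb E[p_jH_j]=0$. Combining these facts proves the lemma. □

The second lemma shows that the sharpened target defines a positive semidefinite form on centered functions.

**Lemma 2.** *Let $w_k=1/(1+m\nu_k)$. Under the sharpened target, every bounded real function $g$ with $\mathbb Eg(X)=0$ satisfies*

$$\mathbb E\Big[g(X_0)\sum_j\alpha_jg(X_j)\Big]\ge\frac m2\sum_kw_k\int_0^1\Big(\mathbb E\big[g(X)\,\mathbb 1[S[k]>t]\big]\Big)^2dt.$$

*Proof.* Fix $k$ and $t$. Write $\pi=\mathbb P(S[k]>t)\le\nu_k$ and $\gamma=\mathbb E[g(X)\mathbb 1[S[k]>t]]$. The anchor is independent of $U^{k,t}$ and of the other instances. By equation 4, this class and level therefore contribute $\gamma\,\mathbb E\sum_jU^{k,t}_jg(X_j)$ to the left side.

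If $\pi\in\{0,1\}$, then $\gamma=0$. Otherwise, condition on the set $\{j:S_j[k]>t\}$. The mean of $g(X_j)$ is $\gamma/\pi$ inside this set and $-\gamma/(1-\pi)$ outside it. Thus

$$\mathbb E\sum_jU_j^{k,t}g(X_j)=\big(1-(1-\pi)^m\big)\frac\gamma\pi-(1-\pi)^{m-1}\gamma=\frac{1-(1-\pi)^{m-1}}{\pi}\,\gamma.$$

Since $(1-\pi)^{m-1}\le1/(1+(m-1)\pi)$ and $m\ge2$, the last fraction is at least $(m-1)/(1+(m-1)\pi)\ge mw_k/2$. □

**Proof of Theorem 1.** Define

$$v_k(x)=\mathbb E[\varphi(S[k])\mid X=x],\qquad r=v(X)-\mathbb E[v(X)\mid f(X)],\qquad \Sigma=\mathbb E[rr^\top].$$

The vector $v$ and its conditional mean are nonnegative and have norm at most $1$. Hence $\|r\|^2\le2$.

Put $L=\log(16R)$, so that $\int_0^1\varphi'(t)^2dt=L/4$. Because $r$ is orthogonal to functions of $f(X)$,

$$\Sigma_{kl}=\mathbb E[r_l\,\varphi(S[k])]=\int_0^1\varphi'(t)\,\mathbb E\big[r_l\,\mathbb 1[S[k]>t]\big]\,dt.$$

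The Cauchy–Schwarz inequality and Lemma 2 now give, for each $l$,

$$\mathbb E\Big[r_l(X_0)\sum_j\alpha_jr_l(X_j)\Big]\ge\frac{2m}{L}\sum_kw_k\Sigma_{kl}^2.$$

Apply Lemma 1 with $g_l=\sqrt{w_l/2}\,r_l$, and set $Q=m\sum_{k,l}w_kw_l\Sigma_{kl}^2$. Then $\mathbb E\sum_j\alpha_jH_j\ge Q/L$ and $m\,\mathbb EH_1^2=Q/4$. The choice $u=2/L\le1$ yields

$$Q\le L^2\big(\varepsilon(f)+\tau\log m\big).$$

Another application of Cauchy–Schwarz gives

$$\big(\mathbb E\|r\|^2\big)^2=\Big(\sum_k\Sigma_{kk}\Big)^2\le\sum_kw_k^{-2}\cdot\sum_kw_k^2\Sigma_{kk}^2\le\Gamma Q\le\rho. \tag{14}$$

Let $a$ be a Bayes label for $X$, and let $b$ maximize $\mathbb E[v_k(X)\mid f(X)]$. Then $v_a-v_b\le r_a-r_b\le\sqrt2\,\|r\|$. By Proposition 1,

$$\eta_a(X)-\eta_b(X)\le C\big(\|r\|/\sqrt R+\|r\|^2\big).$$

The expectation of the left side is the excess error of the head $b$. Jensen's inequality and equation 14 complete the proof. □

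**Proof of Theorem 2.** Let $n=\lfloor K/2\rfloor$, and name $2n$ of the classes $(i,\pm)$ for $i\in[n]$. An instance is a uniform triple $(i,z,u)\in[n]\times\{\pm1\}\times[0,1]$. Its posterior gives probability $\frac12\pm z\Delta$ to the class $(i,\pm)$.

This problem is balanced, and every encoder that depends only on $i$ has $\mathcal E(f)=\Delta$. We show that one such encoder is nearly optimal. Put

$$\mu=m/n,\qquad\chi=5R\Delta^2<1/4,\qquad\Lambda=\log(m/\chi^2).$$

Call $j$ a *partner* if $i_j=i_0$, so that $\mu$ is the expected number of partners. Averaging the target over orderings of $1,\dots,m$ does not change $\mathcal L$. We may therefore assume that it treats these indices symmetrically.

**Step 1: reduction to two parameters.** Take any encoder. Average its score kernel over the $u$ coordinates, over permutations of $i$, and over sign changes of $z$ within each $i$. By convexity and class symmetry, this does not increase the risk. The resulting kernel has the form

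$$s_0+\mathbb 1[i=i']\,(s+tzz').$$

It is positive semidefinite, with diagonal at most $1/\tau$. Hence $s,t\ge0$ and $s_0\ge-s/n$, so $(s,t)$ belongs to

$$\mathcal T=\{(s,t):\ s,t\ge0,\ (1-1/n)s+t\le1/\tau\}.$$

The risk does not depend on $s_0$. Denote it by $F(s,t)$, so that $\mathcal L^*\ge\min_{\mathcal T}F$. Each $(s,0)\in\mathcal T$ is realized by an encoder depending only on $i$, namely a scaled regular simplex with one constant coordinate added.

**Step 2: bounding $t$.** The scores take the values $0$, $s-t$ and $s+t$. Keeping $0$ fixed, shorten every gap between consecutive values that exceeds $\Lambda$ to exactly $\Lambda$. The new parameters are nonnegative, and neither $t$ nor $s+t$ increases. They therefore lie in $\mathcal T'=\mathcal T\cap\{t\le\Lambda\}$.

Write the loss as

$$\ell(G)=\sum_j\alpha_j(G_{\max}-G_j)+\log\sum_je^{G_j-G_{\max}}.$$

Shortening does not increase the first term. In the second, the sum is at least $1$, and every summand that changes is at most $e^{-\Lambda}$ afterwards. The loss thus rises by at most $me^{-\Lambda}=\chi^2$, and only when a partner exists.

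From now on, let $(s,t)$ minimize $F$ over $\mathcal T'$. We have shown that

$$\mathcal L^*\ge F(s,t)-\mu\chi^2. \tag{15}$$

**Step 3: the signal in the target.** Let $a_\pm$ and $q_\pm$ be the conditional means of $\alpha_1$ and $p_1$, given $i_1=i_0$ and $z_0z_1=\pm1$. Put $D=a_+-a_-$ and $\bar a=(a_++a_-)/2$.

By Jensen's inequality, setting $t$ to zero does not increase the expected log-sum-exp term. Therefore

$$F(s,0)-F(s,t)\le\mu tD/2. \tag{16}$$

It remains to bound $tD$, and we may assume $t,D>0$.

For one instance, let $W$ be the number of plus votes minus the number of minus votes. The conditional mean of $z$ given the votes is $M=\tanh(\beta W)$, where $\beta=\operatorname{artanh}(2\Delta)$. It satisfies $\mathbb EM=0$ and

$$\mathbb EM^2\le\beta\,\mathbb E[MW]=\beta\,\mathbb E[zW]=2R\Delta\beta\le\chi.$$

The target is a function of the votes, so $D/2=\mathbb E[\alpha_1M_0M_1\mid i_1=i_0]$. The conditional variance of $\alpha_1\in[0,1]$ is at most $\bar a(1-\bar a)$. By Cauchy–Schwarz,

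$$D^2\le4\chi^2\,\bar a(1-\bar a). \tag{17}$$

In particular, $D\le\chi<1/4$.

**Step 4: optimality conditions.** We have

$$\partial_sF=\tfrac\mu2\big[(q_+-a_+)+(q_--a_-)\big],\qquad\partial_tF=\tfrac\mu2\big[(q_+-a_+)-(q_--a_-)\big].$$

The directions $(1,-1)$ and $(0,-1)$ are feasible in $\mathcal T'$. They give $a_-\le q_-$ and $q_+-q_-\le D$.

If $s>0$, the direction $(-1,-1)$ is also feasible and gives $q_+\le a_+$. If $s=0$, then $-t$ is the lowest possible score, so $q_-\le1/m$ and $q_+\le3/4$. In both cases $1-a_+\le4(1-q_+)$. Consequently,

$$\bar a(1-\bar a)\le a_-(1-a_+)+D\le4q_-(1-q_+)+D. \tag{18}$$

**Step 5: the response of the softmax.** Fix the scores of indices $2,\dots,m$, and let $J$ count the partners among them. Let $p_\pm$ be the value of $p_1$ when $G_1=s\pm t$. Then

$$p_+-p_-=(1-e^{-2t})\,p_+(1-p_-),\qquad p_-\le\pi_J\le p_+,\qquad\pi_J:=\frac{e^{s+t}}{(J+1)e^{s+t}+m-1-J}.$$

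We have $\pi_0\le2\pi_1$, and $\pi_J\le1/2$ for $J\ge1$. Since $J$ is binomial, $\mathbb P(J=0)\,\mathbb P(J\ge1)\le\mathbb P(J=0)\,\mathbb EJ\le\mathbb P(J=1)$. These facts give

$$\begin{aligned}q_-(1-q_+)&\le\mathbb E\pi_J\cdot\mathbb E(1-\pi_J)\\&\le\mathbb E\big[\pi_J\mathbb 1[J\ge1]\big]+\mathbb P(J=0)\,\pi_0\big(1-\pi_0+\mathbb P(J\ge1)\big)\\&\le3\,\mathbb E\big[\pi_J\mathbb 1[J\ge1]\big]+\mathbb P(J=0)\,\pi_0(1-\pi_0)\\&\le6\,\mathbb E[\pi_J(1-\pi_J)]\le\frac{6(q_+-q_-)}{1-e^{-2t}}\le\frac{6D}{1-e^{-2t}}.\end{aligned}$$

With equations 17 and 18, this yields $D\le100\chi^2/(1-e^{-2t})$. Since $t/(1-e^{-2t})\le t+\frac12$, we get $tD\le100\chi^2(\Lambda+\frac12)$. Equations 15 and 16 now give

$$F(s,0)-\mathcal L^*\le\mu\chi^2(50\Lambda+26).$$

Finally, $\mu\le3B/K$, $\chi^2=25R^2\Delta^4$ and $\Lambda\le4\log(B/\Delta)$. □

**Proof of Theorem 3.** An instance consists of a uniform sign $z$ and an independent uniform point of $[0,1]$. The posterior depends only on $z$. Define

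$$a_z=\mathbb E\Big[\sum_j\alpha_jz_0z_j\ \Big|\ z_0=z\Big].$$

**Step 1: a condition for collapse.** Suppose $a_+=a_-=a<0$. Writing $\mathbb E[f\mid z]=\mathbb Ef+z\,\mathbb E[zf]$, we find

$$\mathbb E\sum_j\Big(\alpha_j-\frac1m\Big)G_j=\frac a\tau\,\|\mathbb E[zf]\|^2.$$

It follows that

$$\mathcal L(f)-\log m=\frac{|a|}{\tau}\|\mathbb E[zf]\|^2+\mathbb E\Big[\log\Big(\frac1m\sum_je^{G_j}\Big)-\frac1m\sum_jG_j\Big].$$

Both terms are nonnegative, and both vanish for constant encoders. If the second vanishes, then $G_1=G_2$ almost surely. Since $\tau^2\,\mathbb E(G_1-G_2)^2\ge2\|\operatorname{Cov}f\|_F^2$, this forces $f$ to be almost surely constant. It therefore suffices to arrange $a_+=a_-<0$ while giving the two signs different Bayes labels.

**Step 2: an idealized crowd.** Let $V$ be Lipschitz on $[0,1]$ with $V(0)=V(1)=0$, and let $s>0$ be small. An idealized vote on an instance of sign $z$ is a point $y\in[0,1]$ with distribution function $y+zsV(y)$. Let $y^*$ be the largest of $R$ votes.

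For a small $y_0>0$, set $y_1=0$ if $R\ge3$ and $y_1=y_0$ if $R=2$. Define

$$\tilde a_z=z\,\mathbb E\big[sV'(y^*)\,\mathbb 1[y^*>y_1]\ \big|\ z\big].$$

The distribution function of $y^*$ is $(y+zsV)^R$. Expanding in $s$ gives

$$\tilde a_z=zsR\,J_1(V)+s^2R\,J_2(V)+O(s^3), \tag{19}$$

$$J_1(V)=\int_{y_1}^1V'\,y^{R-1}\,dy,\qquad J_2(V)=\int_{y_1}^1V'\,(y^{R-1}V)'\,dy.$$

Let $b=\max\{1,R-2\}/2$. For $\omega\in[0,2R]$, take

$$V_\omega(y)=y^{-b}-1-\omega(1-y)\quad\text{on }[y_0,1],$$

and interpolate linearly to $V_\omega(0)=0$. As $y_0\to0$, uniformly in $\omega$,

$$J_1(V_\omega)\to\frac\omega R-\frac{b}{R-1-b},\qquad J_2(V_\omega)=\begin{cases}-\dfrac{R(R-2)}4\log\dfrac1{y_0}+O(1)&\text{if }R\ge3,\\[2mm]-\dfrac1{4y_0}+O(y_0^{-1/2})&\text{if }R=2.\end{cases}$$

To check the second formula, note that the integrand on $[y_0,1]$ is $-b(R-1-b)\,y^{R-3-2b}+O(y^{R-3-b})$. For $R\ge3$, the interval $[0,y_0]$ adds $V_\omega(y_0)^2y_0^{R-2}=O(1)$.

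Fix $y_0$ so that $J_2(V_\omega)<0$ for all $\omega$ and $J_1(V_0)<0<J_1(V_{2R})$. These strict inequalities persist when $V_\omega$ is replaced by its piecewise linear interpolant on a sufficiently fine grid of $[y_0,1]$. Make this replacement, and let $I_1=[0,y_0],I_2,\dots,I_n$ be the cells in increasing order. By equation 19, we can fix $s$ so that $|sV_\omega'|\le1/2$ and

$$\tilde a_++\tilde a_-<0\ \text{ for all }\omega,\qquad\tilde a_+-\tilde a_-\ \text{ has opposite signs at }\omega=0\text{ and }\omega=2R. \tag{20}$$

**Step 3: realizing the idealized crowd.** For a large integer $T$, assign $T^{n+1-i}$ classes to the cell $I_i$. When $R=2$, assign $BT^n$ classes to $I_1$ instead. Add one *private* class for each sign.

With probability $\zeta$, an annotator names the private class of $z$. Otherwise, the annotator draws an idealized vote and names a uniformly random class of its cell. This defines the posterior. We claim that

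$$\limsup_{T\to\infty}\ \limsup_{B\to\infty}\ \sup_\omega|a_z-\tilde a_z|\le2R\zeta. \tag{21}$$

Anchors with a private vote have probability at most $R\zeta$, which accounts for the right side. Any other anchor has $R$ distinct classes with probability $1-O(1/T)$. Fix such an anchor.

If $R=2$ and $y^*\le y_0$, another batch member names one of the anchor's classes with probability $O(1/T)$. Otherwise the target is uniform. The conditional mean of $\sum_j\alpha_jz_j$ is then $O(1/T)$, in agreement with the indicator in $\tilde a_z$.

In the remaining cases, put $\kappa_\pm=\mathbb E[\kappa(N_0,N_1)\mid N_0,\,z_1=\pm1]$. For fixed $R$, the similarity takes finitely many values. For fixed $T$, the sum $\kappa_++\kappa_-$ is bounded away from zero, uniformly in $B$ and $\omega$. The law of large numbers gives

$$\mathbb E\Big[\sum_j\alpha_jz_j\ \Big|\ N_0\Big]-\frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-}\longrightarrow0\qquad(B\to\infty),$$

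uniformly in $\omega$ and in the anchor.

Suppose one vote of $N_1$ names a class of the anchor. With probability $1-O(1/T)$, each remaining vote is either private or names a class not named elsewhere in the two histograms. The number of private votes has the same law for both signs. Invariance under renaming therefore gives

$$\kappa_\pm=\big(1+O(1/T)\big)\,\bar\kappa\sum_{k:\,N_0[k]>0}\mathbb P(Y=k\mid z=\pm1),$$

where $\bar\kappa>0$ does not depend on the sign.

The classes in the cell containing $y^*$ account for this sum up to a factor $1+O(1/T)$. Their probabilities are proportional to $1\pm sV_\omega'(y^*)$. Hence

$$\frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-}=sV_\omega'(y^*)+O(1/T),$$

which proves equation 21.

**Step 4: choosing the parameters.** Choose $\zeta>0$, depending only on $R$, so that equation 20 survives changes of size $3R\zeta$ in $\tilde a_\pm$. Then choose $T\ge2/\zeta$ large. For all sufficiently large $B$, equation 20 holds with $a_\pm$ in place of $\tilde a_\pm$. Both $a_+$ and $a_-$ are continuous in $\omega$, so some $\omega$ gives $a_+=a_-<0$. By Step 1, the minimizers are exactly the constant encoders.

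Every non-private class has posterior probability at most $1/T\le\zeta/2$. The Bayes accuracy is therefore $\zeta$, while the best constant classifier has accuracy $\zeta/2$. Take $c_R=\zeta/2$. For $R\ge3$, the number of classes does not involve $B$. □
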